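# Information bounds and the limits of the Stein phenomenon under divergence loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh, Mergel and Datta [J. Multivariate Anal. 99 (2008) 1941–1961] showed that, in three or more dimensions, Baranchik estimators of a normal mean and normal predictive densities centered at them improve on the usual rules under divergence loss. We study how much further improvement is possible when the variances are known and the divergence index lies in (0, 1). The risk is a decreasing affine function of an expected affinity. We prove an inequality of van Trees type for the logarithm of this affinity. It holds for every estimator and every predictive density, and it is attained at every spherical normal prior.

The inequality proves the conjecture of Ghosh, Mergel and Datta that the usual rules are admissible in two dimensions. It also shows that their dimension conditions for shrinkage towards a regression surface are necessary. In dimension $p\ge3$, we find the largest factor by which an estimator can raise the affinity of the James–Stein estimator throughout a sphere about the origin. This factor never exceeds $e^{1/4}$. Prediction behaves differently. On balls of radius $\sqrt{pt}$, with $t$ fixed and $p\to\infty$, their predictive densities miss the best worst-case affinity by an exponential factor. We find the exact exponent and construct a minimax predictive density that attains it.

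*AMS subject classifications:* 62C15; 62C20; 62B10

*Keywords:* Admissibility; Bhattacharyya–Hellinger loss; James–Stein estimator; Minimaxity; Predictive density; van Trees inequality

## 1. Introduction

For a $p$-variate normal mean under squared error loss, both the Stein phenomenon and its limits are well understood. The estimators of James and Stein [18] and Baranchik [2] dominate the sample mean when $p\ge3$. In the other direction, the van Trees inequality [17] bounds the average risk of every estimator in terms of the Fisher information of a prior. It rules out domination when $p\le2$. It also yields Pinsker's bound [24] on balls, which the James–Stein estimator attains as $p\to\infty$ [4].

Ghosh, Mergel and Datta [16] extended the dominance results to the divergence loss
$$
\frac{1-\int f^{1-\beta}\hat f^{\beta}}{\beta(1-\beta)},\qquad 0<\beta<1,
$$
where $f$ is the true density and $\hat f$ is its estimate. After rescaling, their model has independent $X\sim N(\theta,I_p)$ and $Y\sim N(\theta,rI_p)$, with $r>0$ known. Write $\phi_v$ for the $N(0,vI_p)$ density. The risk of a rule $d$ is then $\{1-\rho(\theta,d)\}/\{\beta(1-\beta)\}$, where $\rho$ is its *affinity*. For an estimator $\delta$,
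$$
\rho(\theta,\delta)=E_\theta\exp\{-b\|\delta(X)-\theta\|^2\},\qquad b=\beta(1-\beta)/2, \tag{1.1}
$$
and for a predictive density $q$,
$$
\rho(\theta,q)=E_\theta\int\phi_r^{1-\beta}(y-\theta)\,q^\beta(y|X)\,dy. \tag{1.2}
$$

They proved that $X$ and $N(X,(r+1-\beta)I_p)$ are minimax for all $p$ and admissible for $p=1$, and they conjectured admissibility for $p=2$. For $p\ge3$ they showed that both rules improve when $X$ is replaced by a Baranchik estimator.

Later work includes dominance results for the loss in (1.1) by Kubokawa, Marchand and Strawderman [19], for variance expansion by L'Moudden and Marchand [21], and for the harmonic prior by Maruyama, Matsuda and Ohnishi [22]. George, Mukherjee and Yano [15] obtained asymptotic optimality within parametric classes of shrinkage densities. Under Kullback–Leibler loss, admissibility was studied by Brown, George and Xu [9], and sharp asymptotic minimax bounds by Xu and Liang [25]. We know of no counterparts of these last two works for $0<\beta<1$.

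Our purpose is to bound what any rule can achieve. Let $I(\pi)=4\int\|\nabla\sqrt\pi\|^2$ be the Fisher information of a density $\pi$. Put
$$
(\lambda,\gamma)=(2b,1)\ \text{ for estimation},\qquad (\lambda,\gamma)=\big((1-\beta)/r,\ \beta\big)\ \text{ for prediction}.
$$
A slightly weakened form of our main result is that every rule satisfies
$$
\int\{-\log\rho(\theta,d)\}\,\pi(\theta)\,d\theta\ \ge\ \frac{p\gamma}{2}\log\Big(1+\frac{\lambda p}{p+I(\pi)}\Big). \tag{1.3}
$$

Section 2 contains three lemmas, and Section 3 gives the sharp form of (1.3). Section 4 settles the conjecture for $p=2$. Section 5 measures how far the rules of [16] are from optimal when $p\ge3$. Section 6 treats Lindley's estimator and regression surfaces, and Section 7 concludes. The longer proofs are in the Appendix.

The closest earlier bounds are the van Trees inequality and its entropic refinements by Efroimovich [11] and Aras et al. [1]. In the present setting they control quantities in which the logarithm is inside the expectation over $X$. By Jensen's inequality those quantities are larger than $-\log\rho$, so lower bounds for them do not bound the divergence risk.

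Several ideas below come from elsewhere. The link between admissibility and Dirichlet energy is due to Brown [7], and Levit [20] developed it in second-order asymptotics. We use the sharp Young inequality [3,6] and a dimensional form [12] of the HWI inequality of Otto and Villani [23]. Our use of the Prékopa–Leindler inequality follows work on Hamilton–Jacobi hypercontractivity [5,14].

## 2. Some preliminary lemmas

In the estimation problem we allow any $b>0$ in (1.1). Rules may be randomized. In both problems
$$
\rho(\theta,d)=\int k(x,\theta)\phi_1(x-\theta)\,dx,
$$
where $k(x,\theta)\in(0,1]$ is the affinity of the action taken at $x$, averaged over any randomization. The gradient $\nabla_\theta k$ is bounded uniformly in $x$ and $\theta$; for prediction this follows from Hölder's inequality. Hence $\rho(\cdot,d)$ is positive and Lipschitz.

For $0<c\le1$ put
$$
V(c)=(1+\lambda c)^{-p\gamma/2},\qquad \varepsilon=\varepsilon(c)=\frac{\gamma\lambda c}{1+\lambda c}.
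$$
If the posterior is $N(\mu,cI_p)$, the unique Bayes action is $\mu$ for estimation and $N(\mu,\{r+(1-\beta)c\}I_p)$ for prediction [16, Section 2]. A normal integral shows that its affinity at $\theta$ is
$$
V(c)(1-\varepsilon)^{-p/2}\exp\Big\{-\frac{\varepsilon\|\mu-\theta\|^2}{2c(1-\varepsilon)}\Big\}, \tag{2.1}
$$
whose posterior mean is $V(c)$.

The usual rules correspond to $c=1$ and $\mu=X$, and have constant affinity $V(1)$. Define the *gain* of a rule by
$$
G(\theta,d)=\rho(\theta,d)/V(1).
$$
Since the usual rules are minimax, $d$ is minimax exactly when $G\ge1$ everywhere.

The *centered rule* based on an estimator $\delta$ is $\delta$ itself for estimation and $N(\delta(X),(r+1-\beta)I_p)$ for prediction. All the dominating rules constructed in [16] are centered. Put
$$
\omega=\frac{\gamma\lambda}{1+\lambda},\qquad 2b=\frac{\omega}{1-\omega}.
$$
This agrees with the earlier $b$ for estimation and defines $b$ for prediction. By (2.1), a centered rule has
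$$
G(\theta,d)=(1+2b)^{p/2}E_\theta\exp\{-b\|\delta(X)-\theta\|^2\}. \tag{2.2}
$$

Given $A>0$, let $d_A$ be the Bayes rule for the $N(0,AI_p)$ prior, and set
$$
c=\frac A{1+A},\qquad s=\frac{c\varepsilon}{1-\varepsilon+c\varepsilon}\in(0,1).
$$
These satisfy
$$
\frac s{1-s}=\frac{c\varepsilon}{1-\varepsilon},\qquad \frac{1-\varepsilon}{1-s}=\frac A{A+s},\qquad \frac{A^2}{A+s}=A-c\varepsilon. \tag{2.3}
$$
We shall also use the following identity, valid for any $s\in(0,1)$:
$$
\|z\|^2+\frac s{1-s}\|z+g\|^2=\frac{\|z+sg\|^2}{1-s}+s\|g\|^2. \tag{2.4}
$$

**Lemma 2.1.** *The rule $d_A$ has affinity*
$$
\rho(\theta,d_A)=V(c)(1+s/A)^{p/2}\exp\{-s\|\theta\|^2/(2A^2)\}.
$$
*For this rule, $k(x,\theta)\phi_1(x-\theta)=\rho(\theta,d_A)\,\phi_{1-s}\big(x-(1+s/A)\theta\big)$.*

**Proof of Lemma 2.1.** Put $\mu=cx$ in (2.1). By (2.3), the exponent is $-s\|x-\theta-\theta/A\|^2/\{2(1-s)\}$. Apply (2.4) with $z=x-\theta$ and $g=-\theta/A$, and integrate over $x$. □

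Call $(f,F)$ an *$s$-pair* if $f$ and $F$ are nonnegative measurable functions on $\mathbb R^p$, $f$ is bounded, and
$$
F(z)\ge f(\theta)\exp\{-\|z-\theta\|^2/(2s)\}\quad\text{for all }z,\theta.
$$
The next lemma gives a constraint that every affinity function satisfies. The one after it turns this constraint into a bound involving Fisher information. Both are proved in the Appendix.

**Lemma 2.2.** *Let $A>0$, with $c$ and $s$ as above. For every rule $d$ and every $s$-pair,*
$$
\int\rho(\theta,d)f(\theta)\,d\theta\le V(c)\Big(\frac A{A+s}\Big)^{p/2}\int F(z)\,dz.
$$

**Lemma 2.3.** *Let $s>0$, and let $\Gamma$ be a positive continuous function such that $\int\Gamma f\le\int F$ for every $s$-pair. Let $\pi=u^2$ be a density with $u\in C_c^\infty(\mathbb R^p)$, and put $t=p/I(\pi)$. Then for every $A>0$,*
$$
\int\pi\log\Gamma\le\frac p2\Big\{\log\frac{A+s}{t}+\frac tA-1\Big\}.
$$

## 3. Lower bound results

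Define
$$
\psi(t,A)=\frac\gamma2\log\Big(1+\frac{\lambda A}{1+A}\Big)-\frac12\Big(\frac tA-1-\log\frac tA\Big),\qquad \Psi(t)=\sup_{A>0}\psi(t,A).
$$

**Theorem 3.1.** *The following hold in both problems, for every $p\ge1$.*

(i) *For every rule $d$ and every density $\pi$ with $\sqrt\pi\in H^1(\mathbb R^p)$,*
$$
\int\{-\log\rho(\theta,d)\}\,\pi(\theta)\,d\theta\ \ge\ p\,\Psi\big(p/I(\pi)\big). \tag{3.1}
$$

(ii) *For every $t>0$, the equation $A^2/(A+s)=t$ has a solution $A_t$, and $\Psi(t)=\psi(t,A_t)$. Equality holds in (3.1) for $\pi=\phi_t$ and $d=d_{A_t}$.*

**Proof of Theorem 3.1.** Fix $A>0$. By Lemma 2.2, the function
$$
\Gamma(\theta)=(1+s/A)^{p/2}\rho(\theta,d)/V(c)
$$
satisfies the hypothesis of Lemma 2.3. That lemma gives
$$
-\int\pi\log\rho\ \ge\ p\,\psi\big(p/I(\pi),A\big) \tag{3.2}
$$
when $\pi=u^2$ with $u\in C_c^\infty$.

Since $\log\rho$ is locally bounded, mollification extends (3.2) to compactly supported $u\in H^1$. For general $u\in H^1$, choose smooth cutoffs $0\le\chi_n\uparrow1$ with $u\chi_n\to u$ in $H^1$. Apply (3.2) to the normalized $(u\chi_n)^2$ and use monotone convergence, noting that $-\log\rho\ge0$. Taking the supremum over $A$ proves (i).

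By (2.3), $A^2/(A+s)$ is continuous in $A$ and lies between $\max(0,A-1)$ and $A$. Hence $A_t$ exists. At $A=A_t$ we have $1+s/A=A/t$ and $st/A^2=1-t/A$. Lemma 2.1 then gives
$$
-\log\rho(\theta,d_{A_t})=p\,\psi(t,A_t)+\frac{s}{2A_t^2}\big(\|\theta\|^2-pt\big). \tag{3.3}
$$
The mean of the right side under $\phi_t$ is $p\,\psi(t,A_t)\le p\Psi(t)$. Since $I(\phi_t)=p/t$, part (i) gives the reverse inequality. □

The choice $A=t$ gives (1.3). It also gives the following form, which we use repeatedly.

**Corollary 3.2.** *For every rule $d$ and every compactly supported Lipschitz function $u$,*
$$
\int u^2(\theta)\log G(\theta,d)\,d\theta\le2\omega\int\|\nabla u(\theta)\|^2\,d\theta. \tag{3.4}
$$

**Proof of Corollary 3.2.** Normalize $u$ so that $\pi=u^2$ is a density, and put $t=p/I(\pi)$. Taking $A=t$,
$$
\int\pi\log G\le\frac{p\gamma}2\log\Big(1+\frac{\lambda}{1+(1+\lambda)t}\Big)\le\frac{p\omega}{2t}=\frac\omega2I(\pi).\qquad\square
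$$

**Remark 1.** For estimation, Jensen's inequality gives $-\log\rho\le bE_\theta\|\delta-\theta\|^2$. Dividing (1.3) by $b$ and letting $b\to0$ recovers the van Trees bound $p^2/\{p+I(\pi)\}$ for the quadratic Bayes risk.

## 4. Admissibility for $p=2$

**Theorem 4.1.** *Let $p=2$, $0<\beta<1$ and $r>0$. Under divergence loss, $X$ is an admissible estimator and $N(X,(r+1-\beta)I_2)$ is an admissible predictive density.*

**Proof of Theorem 4.1.** Suppose $G(\cdot,d)\ge1$. For $n\ge2$ let
$$
u_n(\theta)=\min\Big\{1,\Big(2-\frac{\log\|\theta\|}{\log n}\Big)_+\Big\}. \tag{4.1}
$$
Then $u_n=1$ on $\|\theta\|\le n$, and $\int\|\nabla u_n\|^2=2\pi/\log n$. Since $\log G\ge0$, (3.4) gives
$$
\int_{\|\theta\|\le n}\log G(\theta,d)\,d\theta\le\frac{4\pi\omega}{\log n}.
$$
Letting $n\to\infty$ and using continuity, we get $G\equiv1$. Thus $d$ does not dominate the usual rule. □

**Remark 2.** Ghosh, Mergel and Datta observed that Blyth's method with normal priors fails here, and suggested the approach of Brown and Fox [8]. The estimation half of Theorem 4.1 is close to the general location results of [8]. The prediction half concerns competitors whose actions are arbitrary densities.

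## 5. Optimality results for $p\ge3$

Put $a=p-2$ and $\delta_{JS}(x)=(1-a/\|x\|^2)x$, and let $d_{JS}$ be the centered rule based on $\delta_{JS}$. We compare it with other rules at infinity, on spheres and on balls.

We first need a lemma. Its change of variables is a version of the one in the proof of Theorem 5.2 of [16].

**Lemma 5.1.** *Let $p\ge3$ and $\alpha(x)=\exp\{-\omega a^2/(2\|x\|^2)\}$. For all $\theta$,*
$$
(1+2b)^{p/2}E_\theta\big[\alpha(X)e^{-b\|\delta_{JS}(X)-\theta\|^2}\big]>1, \tag{5.1}
$$
$$
\log G(\theta,d_{JS})\ge\frac{\omega a^2}{2\{\|\theta\|^2+p(1-\omega)+2\omega a\}}. \tag{5.2}
$$

**Proof of Lemma 5.1.** Let $T(x)=(1-\omega a/\|x\|^2)x$. By (2.4) with $s=\omega$,
$$
(1+2b)^{p/2}\phi_1(x-\theta)e^{-b\|\delta_{JS}(x)-\theta\|^2}=\alpha(x)\,\phi_{1-\omega}(T(x)-\theta). \tag{5.3}
$$
The map $T$ is a bijection from $\{\|x\|^2>\omega a\}$ onto $\mathbb R^p\setminus\{0\}$. With $z=\omega a/\|x\|^2$, its Jacobian there is
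$$
(1-z)^{p-1}(1+z)\le e^{-az}=\alpha^2(x).
$$
Multiply (5.3) by $\alpha(x)$ and integrate. The region $\|x\|^2>\omega a$ contributes at least 1, and its complement contributes a positive amount. This proves (5.1).

Without the extra factor, the same substitution gives $G(\theta,d_{JS})\ge E[1/\alpha(T^{-1}W)]$, where $W\sim N(\theta,(1-\omega)I_p)$. Since $\|T^{-1}w\|^2\le\|w\|^2+2\omega a$, Jensen's inequality gives (5.2). □

**Theorem 5.2.** *Let $p\ge3$. In either problem, every rule satisfies*
$$
\liminf_{\|\theta\|\to\infty}\|\theta\|^2\log G(\theta,d)\le\frac{\omega(p-2)^2}{2},
$$
*and equality holds for $d_{JS}$.*

**Proof of Theorem 5.2.** Suppose $\log G\ge C/\|\theta\|^2$ outside some ball. Take a nonzero $\chi\in C_c^\infty(1,2)$ and put $u(\theta)=\|\theta\|^{-a/2}\chi(L^{-1}\log\|\theta\|)$. For large $L$ the support of $u$ lies outside that ball. In polar coordinates,
$$
\frac{\int\|\nabla u\|^2}{\int u^2/\|\theta\|^2}=\frac{a^2}4+\frac{\int(\chi')^2}{L^2\int\chi^2}.
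$$
Letting $L\to\infty$ in (3.4) gives $C\le\omega a^2/2$. Equality for $d_{JS}$ follows from (5.2). □

The next result holds at every distance from the origin. Define
$$
C_p(b)=\big[E_0\exp\{-b\|\delta_{JS}(X)\|^2\}\big]^{-1}.
$$

**Theorem 5.3.** *Let $p\ge3$ and $b>0$. Then*
$$
\sup_{d}\ \sup_{R\ge0}\ \min_{\|\theta\|=R}\frac{\rho(\theta,d)}{\rho(\theta,d_{JS})}=C_p(b),
$$
*where $d$ ranges over all estimators in the estimation problem and over all centered rules in the prediction problem. Moreover $C_p(b)\le e^{2b}$, and $C_p(b)\to(1+4b)^{1/2}$ as $p\to\infty$.*

The proof is in the Appendix.

**Remark 3.** For estimation under divergence loss, $2b=\beta(1-\beta)\le1/4$. Thus no estimator, minimax or not, raises the James–Stein affinity by 29% throughout any sphere about the origin. By comparison, passing from $X$ to $\delta_{JS}$ multiplies the affinity at the origin by at least $e^{-2b}(1+2b)^{p/2}$.

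For prediction, the restriction to centered rules is essential. To show this, let $q_{JS}$ be the centered James–Stein density, and put
$$
\bar q(y|x)=\frac1{p-1}\sum_{j=1}^{p-1}\phi_{r+(1-\beta)j/p}\Big(y-\frac jp\,x\Big),
$$
$$
q^*(y|x)=\alpha(x)\,q_{JS}(y|x)+\{1-\alpha(x)\}\,\bar q(y|x).
$$
We measure worst-case performance on a ball by
$$
\mathcal E_p(t,d)=\frac1p\max_{\|\theta\|^2\le pt}\{-\log\rho(\theta,d)\}.
$$
Write $\Psi_b$ for the function $\Psi$ with $(\lambda,\gamma)=(2b,1)$.

**Theorem 5.4.** *Fix $t>0$ and the parameters of the problem, and let $p\to\infty$.*

(i) *In both problems, $\inf_d\mathcal E_p(t,d)\to\Psi(t)$, the infimum being over all rules.*

(ii) *For estimation, $\mathcal E_p(t,d_{JS})\to\Psi(t)$.*

(iii) *For prediction, $\mathcal E_p(t,q^*)\to\Psi(t)$. The density $q^*$ does not depend on $t$, and it dominates $N(X,(r+1-\beta)I_p)$ for every $p\ge3$.*

(iv) *For prediction, both $\mathcal E_p(t,q_{JS})$ and the infimum of $\mathcal E_p(t,d)$ over centered rules converge to*
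$$
\Psi_0(t)=\Psi_b(t)+\tfrac12\{\beta\log(1+\lambda)-\log(1+2b)\},
$$
*and $\Psi_0(t)>\Psi(t)$.*

**Proof of Theorem 5.4.** We begin with the lower bound in (i). Take $\pi(\theta)\propto\{1-\|\theta\|^2/(pt)\}_+^n$ with $n=1+\sqrt p$. Under this prior $B=\|\theta\|^2/(pt)$ has the Beta$(p/2,n+1)$ distribution, so
$$
I(\pi)=\frac{4n^2}{pt}\,E\frac{B}{(1-B)^2}=\frac{n(p+2n)}{(n-1)t}.
$$
Thus $p/I(\pi)\to t$. Theorem 3.1 gives
$$
\inf_d\mathcal E_p(t,d)\ge\psi\big(p/I(\pi),A_t\big)\longrightarrow\Psi(t).
$$
The matching upper bound follows from (3.3). This proves (i).

The affinities of $d_{A_t}$ and $d_{JS}$ are constant on spheres about the origin. For estimation, Theorem 5.3 therefore gives $\rho(\theta,d_{JS})\ge e^{-2b}\rho(\theta,d_{A_t})$ for all $\theta$. Together with (3.3) and (i), this proves (ii).

For (iii), note that $(q^*)^\beta\ge\alpha^\beta q_{JS}^\beta\ge\alpha q_{JS}^\beta$. Hence (5.1) gives $G(\theta,q^*)>1$ for all $\theta$.

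Next choose $j_p\in\{1,\dots,p-1\}$ with $j_p/p\to A_t/(1+A_t)$. The corresponding component of $\bar q$ is $d_{A(p)}$, where $A(p)\to A_t$. Wherever $\alpha(x)\le1/2$, the density $q^*$ is at least $1/(2p)$ times this component. By Lemma 2.1,
$$
\rho(\theta,q^*)\ge(2p)^{-\beta}\rho(\theta,d_{A(p)})\,P\{\alpha(\tilde X)\le1/2\},
$$
where $\tilde X\sim N\big((1+s/A(p))\theta,(1-s)I_p\big)$. Uniformly on the ball, $E\|\tilde X\|^2=O(p)$. On the other hand, $\alpha(x)>1/2$ requires $\|x\|^2>\omega a^2/(2\log2)$, which is of order $p^2$. By Markov's inequality the probability tends to 1 uniformly. Lemma 2.1 also gives $\mathcal E_p(t,d_{A(p)})\to\Psi(t)$. Together with (i), this proves (iii).

The limits in (iv) follow from (2.2) and from parts (i) and (ii) for estimation with the present $b$. It remains to prove the strict inequality, and for this we may take $p=1$. By Theorem 3.1(ii) for estimation, some centered rule $d^0$ with a linear center satisfies
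$$
\int\phi_t(\theta)\log\rho(\theta,d^0)\,d\theta=-\Psi_0(t).
$$
Let $A=A_t$ for the prediction problem. The Bayes density for the prior $\phi_A$ is unique and has variance $r+(1-\beta)c<r+1-\beta$. Hence $\int\phi_A\,\rho(\cdot,d^0)<V(c)$. By Jensen's inequality,
$$
-\Psi_0(t)\le\log\int\phi_A\,\rho(\cdot,d^0)+\int\phi_t\log\frac{\phi_t}{\phi_A}<-\psi(t,A)=-\Psi(t).\qquad\square
$$

**Remark 4.** The dominance argument in (iii) uses no property of $\bar q$. For $p\ge3$, therefore, any predictive density can be made minimax by changing it by at most $\alpha(x)$ in total variation. This change is exponentially small in $p$ when $\|x\|^2=O(p)$.

## 6. Lindley's estimator in low dimensions

Theorems 6.1 and 6.2 of [16] concern shrinkage towards a subspace of codimension at least three. The resulting minimax rules have a constant risk on that subspace which is below the minimax value. In smaller codimension no rule has this property.

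**Theorem 6.1.** *Let $M\subset\mathbb R^p$ be an affine subspace of dimension $m\ge1$ and codimension one or two. In either problem, every minimax rule satisfies $\inf_{\theta\in M}G(\theta,d)=1$.*

**Proof of Theorem 6.1.** Choose orthogonal coordinates $\theta=(\theta',\theta'')$ with $M=\{\theta''=0\}$. Suppose the infimum exceeds 1. Since $G$ is Lipschitz, there is an $\eta\in(0,1)$ such that $\log G\ge\eta$ whenever $\|\theta''\|\le\eta$. Elsewhere $\log G\ge0$.

Apply (3.4) to $u(\theta)=L^{-m/2}\chi(\theta'/L)\,u_n(\theta'')$, where $\chi\in C_c^\infty(\mathbb R^m)$, $\int\chi^2=1$, and $u_n$ is given by (4.1). Letting $L\to\infty$ gives
$$
\eta\,\mathrm{vol}\{\theta'':\|\theta''\|\le\eta\}\le2\omega\int_{\mathbb R^{p-m}}\|\nabla u_n\|^2.
$$
In dimensions one and two the right side tends to zero as $n\to\infty$, a contradiction. □

**Remark 5.** Suppose the risk of a minimax rule is invariant under translations along $M$. Applying the theorem to each translate of $M$ gives $G\equiv1$. Estimators of Lindley's form have such a risk for every shrinkage function. Hence the condition $p\ge4$ in Theorem 6.1 of [16], and the condition $p\ge m+3$ in its Theorem 6.2, cannot be weakened.

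## 7. Summary and concluding remarks

For known variances and $0<\beta<1$, the dimension thresholds of [16] are exact. When $p\ge3$, the James–Stein rules have the best constant at infinity in the sense of Theorem 5.2. For estimation, the improvement in affinity that remains possible throughout a sphere about the origin is bounded independently of the dimension. For prediction, the worst-case affinity of the best centered rule on $\|\theta\|^2\le pt$ can be multiplied by $\exp[p\{\Psi_0(t)-\Psi(t)\}+o(p)]$, and by no more. A minimax density achieves this factor.

The proofs use the normal location structure throughout. We have not treated unknown variances or indices $\beta$ outside $(0,1)$.

## Appendix

We use three published inequalities. Here $\|\cdot\|_\ell$ is the $L^\ell(\mathbb R^p)$ norm, $h(\nu)=-\int\nu\log\nu$ is the entropy, and $W_2$ is the quadratic Wasserstein distance.

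*Sharp Young inequality* [3,6]. Let $e_1,e_2>0$ with $e_1+e_2\le1$. The ratio
$$
\frac{\|f_1*f_2\|_{1/(1-e_1-e_2)}}{\|f_1\|_{1/(1-e_1)}\|f_2\|_{1/(1-e_2)}}
$$
is maximized by $f_1=\phi_{v_1}$ and $f_2=\phi_{v_2}$ whenever $v_1/v_2=e_1/e_2$. The case $e_1+e_2=1$ is Hölder's inequality.

*Prékopa–Leindler inequality* (see [13]), in rescaled form. Let $0<\varepsilon<1$. If nonnegative measurable functions satisfy $F_0(\theta+y)\ge f_0(\theta)g_0(y)$ for all $\theta,y$, then
$$
\int F_0\ge(1-\varepsilon)^{-p(1-\varepsilon)}\varepsilon^{-p\varepsilon}\|f_0\|_{1/(1-\varepsilon)}\|g_0\|_{1/\varepsilon}. \tag{A.1}
$$

*Dimensional HWI inequality* [12, Section 3.4, with $K=0$ and $N=p$]. For densities $\nu,\pi$ on $\mathbb R^p$ with finite entropies and second moments, and $I(\pi)<\infty$,
$$
h(\nu)-h(\pi)\le p\log\Big(1+\frac{W_2(\nu,\pi)\sqrt{I(\pi)}}p\Big). \tag{A.2}
$$

**Proof of Lemma 2.2.** Let $g(y)=e^{-b\|y\|^2}$ for estimation and $g=\phi_r^{1-\beta}$ for prediction. In both cases $g$ is a multiple of $\phi_{1/\lambda}$, and $\|\phi_c*g\|_{1/(1-\gamma)}=V(c)$. For every integrable $f_0\ge0$,
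$$
\int k(x,\theta)f_0(\theta)\,d\theta\le\|f_0*g\|_{1/(1-\gamma)}.
$$
For estimation the norm is the supremum norm and this is immediate. For prediction it is Hölder's inequality in $y$.

Apply the sharp Young inequality with $e_1=\varepsilon$ and $e_2=\gamma-\varepsilon$. Since $e_1/e_2=\lambda c$, the pair $(\phi_c,g)$ is extremal. With $\ell=1/(1-\varepsilon)$, we obtain
$$
\int k(x,\theta)f_0(\theta)\,d\theta\le V(c)\,\frac{\|f_0\|_\ell}{\|\phi_c\|_\ell}. \tag{A.3}
$$

Now let $(f,F)$ be an $s$-pair. Put $\kappa=1-s$ and
$$
f_0=f\phi_1,\qquad F_0(\zeta)=(2\pi)^{-p/2}F(\kappa\zeta)e^{-\kappa\|\zeta\|^2/2},\qquad g_0(y)=e^{-\kappa\|y\|^2/(2s)}.
$$
The identity
$$
s^{-1}\|\kappa\zeta-\theta\|^2+\kappa\|\zeta\|^2=\|\theta\|^2+\kappa s^{-1}\|\zeta-\theta\|^2
$$
shows that $F_0(\theta+y)\ge f_0(\theta)g_0(y)$. Normal integrals and (2.3) give
$$
\|g_0\|_{1/\varepsilon}=\Big(\frac{2\pi c\varepsilon^2}{1-\varepsilon}\Big)^{p\varepsilon/2},\qquad \|\phi_c\|_\ell=(2\pi c)^{-p\varepsilon/2}(1-\varepsilon)^{p(1-\varepsilon)/2},
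$$
and $\int F_0=\kappa^{-p/2}\int F\phi_\kappa$. Substituting in (A.1),
$$
\frac{\|f\phi_1\|_\ell}{\|\phi_c\|_\ell}\le(1-\varepsilon)^{p/2}\int F_0=\Big(\frac A{A+s}\Big)^{p/2}\int F\phi_\kappa. \tag{A.4}
$$

A common translate of an $s$-pair is again an $s$-pair. Thus (A.3) and (A.4) give, for every $x$,
$$
\int k(x,\theta)f(\theta)\phi_1(x-\theta)\,d\theta\le V(c)\Big(\frac A{A+s}\Big)^{p/2}\int F(z)\phi_\kappa(z-x)\,dz.
$$
Integration over $x$ proves the lemma. □

**Proof of Lemma 2.3.** Let $K=\{\|\theta\|\le R\}$ contain the support of $\pi$. For a probability measure $Q$ on $K$, define
$$
H(Q)=\sup_\nu\Big\{h(\nu)-\frac{W_2^2(\nu,Q)}{2s}\Big\},
$$
where $\nu$ ranges over densities on $\mathbb R^p$ with finite entropy and second moment. Since $h$ is concave and $W_2^2$ is jointly convex, $H$ is concave.

We next check that $H$ is finite and weakly continuous. If $\int\|z\|^2\nu(z)\,dz=\sigma^2$, then
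$$
h(\nu)\le\frac p2\log(2\pi e\sigma^2/p),\qquad |W_2(\nu,Q)-\sigma|\le R.
$$
Comparison with $\nu=\phi_1$ shows that $H$ is finite and that the supremum may be restricted to $\sigma\le\sigma_0$, with $\sigma_0$ independent of $Q$. Consequently
$$
|H(Q)-H(Q')|\le s^{-1}(\sigma_0+R)\,W_2(Q,Q').
$$
This gives weak continuity, because $K$ is compact.

The set $\{(Q,y):y\le H(Q)\}$ is therefore closed and convex. Fix $\eta>0$ and separate the point $(\pi,H(\pi)+\eta)$ from this set by the Hahn–Banach theorem. The separating functional has a nonzero coefficient of $y$, since $(\pi,H(\pi))$ belongs to the set. We obtain a continuous function $U$ on $K$ such that
$$
H(Q)+\int U\,dQ\le H(\pi)+\int U\pi+\eta\quad\text{for all }Q. \tag{A.5}
$$

Put
$$
f=e^U1_K,\qquad F(z)=\exp\max_{\theta\in K}\Big\{U(\theta)-\frac{\|z-\theta\|^2}{2s}\Big\}.
$$
This is an $s$-pair, and $F$ has Gaussian tails. Let $\nu=F/\int F$, let $T(z)$ be a measurable maximizer in the definition of $F(z)$, and let $Q$ be the image of $\nu$ under $T$. Then
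$$
\log\int F=h(\nu)+\int U\,dQ-\frac1{2s}\int\|z-T(z)\|^2\nu(z)\,dz\le H(Q)+\int U\,dQ.
$$
On the other hand, Jensen's inequality and the hypothesis give
$$
\int\pi\log\Gamma+\int U\pi+h(\pi)\le\log\int\Gamma f\le\log\int F.
$$
Combining these two bounds with (A.5) and letting $\eta\to0$ yields $\int\pi\log\Gamma\le H(\pi)-h(\pi)$.

Writing $W_2(\nu,\pi)=\sqrt p\,w$ in (A.2), we get
$$
H(\pi)-h(\pi)\le\frac p2\sup_{w\ge0}\Big\{\log\frac{(\sqrt t+w)^2}{t}-\frac{w^2}s\Big\}.
$$
Finally, $\log y\le y-1$ and the Cauchy–Schwarz inequality give
$$
\log\frac{(\sqrt t+w)^2}{A+s}\le\frac{(\sqrt t+w)^2}{A+s}-1\le\frac tA+\frac{w^2}s-1.
$$
The lemma follows. □

**Proof of Theorem 5.3.** By (2.2) it suffices to treat estimation. The choice $R=0$ and $\delta\equiv0$ shows that the supremum is at least $C_p(b)$.

For the upper bound we compare $\delta_{JS}$ with the point nearest to $\theta$ on the line through $0$ and $X$. This geometric view of shrinkage goes back to Stein; see [4,10]. Put
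$$
O(\theta)=E_\theta\max_{\tau\in\mathbb R}\exp\{-b\|\tau X-\theta\|^2\}.
$$

*Step 1: reduction to multiples of $X$.* Let $\sigma_R$ be the uniform distribution on $\|\theta\|=R$. For fixed $x\ne0$ and an action $\mu$,
$$
\int\phi_1(x-\theta)e^{-b\|\mu-\theta\|^2}\sigma_R(d\theta)\ \propto\ e^{-b\|\mu\|^2}\int e^{\theta^T(x+2b\mu)}\sigma_R(d\theta),
$$
with a constant that does not depend on $\mu$. The last integral is a nondecreasing function of $\|x+2b\mu\|$. Replacing $\mu$ by $\|\mu\|x/\|x\|$ therefore does not decrease the expression. Hence every estimator satisfies
$$
\int\rho(\theta,\delta)\,\sigma_R(d\theta)\le\int O(\theta)\,\sigma_R(d\theta).
$$
Both $O$ and $\rho(\cdot,\delta_{JS})$ are constant on the sphere, so it is enough to prove
$$
\rho(\theta,\delta_{JS})\ge O(\theta)/C_p(b). \tag{A.6}
$$

*Step 2: conditioning on the line through $X$.* Write $X=\sqrt\omega\,z\,\mathbf e$, where $\mathbf e$ is a unit vector in a fixed hemisphere and $z\in\mathbb R$. Put $\xi=\mathbf e^T\theta$ and $v=1-\omega$, and let $\varphi_v$ be the univariate $N(0,v)$ density. Given $\mathbf e$, the density of $z$ is proportional to $|z|^{p-1}\varphi_1(\sqrt\omega z-\xi)$. By Pythagoras' theorem,
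$$
O(\theta)=E_\theta\, e^{-b(\|\theta\|^2-\xi^2)},\qquad \rho(\theta,\delta_{JS})=E_\theta\big[e^{-b(\|\theta\|^2-\xi^2)}J(\xi)\big],
$$
where $J(\xi)$ is the conditional mean of $\exp\{-b(\mathbf e^T\delta_{JS}-\xi)^2\}$ given $\mathbf e$. Since $J(0)=1/C_p(b)$, (A.6) will follow from $J(\xi)\ge J(0)$.

The univariate form of (2.4) gives
$$
J(\xi)=\sqrt v\;\frac{\int|z|^{p-1}e^{-a^2/(2z^2)}\varphi_v\big(\sqrt\omega(z-a/z)-\xi\big)\,dz}{\int|z|^{p-1}\varphi_1(\sqrt\omega z-\xi)\,dz}.
$$
Let $z(w)=(w+\sqrt{w^2+4a})/2$ be the positive solution of $z-a/z=w$. With $Z\sim N(0,1)$, define
$$
n_+(w)=z(w)^{p-1}e^{-a^2/(2z(w)^2)}z'(w),\qquad n(w)=n_+(w)+n_+(-w),\qquad m(w)=E|w+Z|^{p-1}.
$$
In the numerator of $J$, substitute $w=z-a/z$ on each half-line. In the denominator, use
$$
\varphi_1(\sqrt\omega z-\xi)=\int\varphi_1(w-z)\varphi_v(\sqrt\omega w-\xi)\,dw.
$$
Since $n$ and $m$ are even,
$$
J(\xi)=\sqrt v\;\frac{\int_0^\infty n(w)\cosh(\sqrt\omega\,\xi w/v)\,e^{-\omega w^2/(2v)}\,dw}{\int_0^\infty m(w)\cosh(\sqrt\omega\,\xi w/v)\,e^{-\omega w^2/(2v)}\,dw}.
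$$
Suppose that $n/m$ is nondecreasing on $(0,\infty)$. Then $n/m$ and the hyperbolic cosine have nonnegative covariance under the density proportional to $m(w)e^{-\omega w^2/(2v)}$ on $(0,\infty)$. This is exactly the inequality $J(\xi)\ge J(0)$.

*Step 3: monotonicity of $n/m$.* Let $\mathcal Lf=f''+wf'-(p-1)f$. For $f(z)=|z|^{p-1}$, integration by parts gives
$$
m''(w)+wm'(w)=E[(w+Z)f'(w+Z)]=(p-1)m(w).
$$
Thus $\mathcal Lm=0$.

To compute $\mathcal Ln_+$, write $z=z(w)$, $y=a/z$ and $D=z+y$. Then
$$
w=z-y,\qquad z'=z/D,\qquad y'=-y/D,\qquad D'=w/D,\qquad n_+=z^pe^{-y^2/2}/D.
$$
Using $p=zy+2$, we find $(\log n_+)'=y+\Delta$, where $\Delta=2/D-w/D^2$. Direct calculation gives
$$
y^2+wy=a,\qquad (2y+w)\Delta=1+\frac{2y}D,\qquad \Delta'+\Delta^2=\frac{12y^2}{D^4}.
$$
Hence
$$
\frac{\mathcal Ln_+}{n_+}=(y+\Delta)'+(y+\Delta)^2+w(y+\Delta)-(a+1)=\frac yD+\frac{12y^2}{D^4}>0.
$$
The operator $\mathcal L$ commutes with $w\mapsto-w$, so $\mathcal Ln>0$. Therefore
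$$
\big\{e^{w^2/2}(n'm-nm')\big\}'=e^{w^2/2}\,m\,\mathcal Ln>0.
$$
The expression in braces vanishes at $w=0$, so $n/m$ increases on $(0,\infty)$. This proves (A.6).

*Step 4: the size of $C_p(b)$.* At $\theta=0$ we have $\|\delta_{JS}\|^2=(S-a)^2/S$ with $S\sim\chi_p^2$. This variable has mean 2, so Jensen's inequality gives $C_p(b)\le e^{2b}$. As $p\to\infty$ it converges in distribution to $2\chi_1^2$, so $1/C_p(b)\to(1+4b)^{-1/2}$. □
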